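# Feedback Optimization with Gaussian Model Uncertainty: Asymptotic Optimality of Regularization under Sublinear Measurement Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback optimization controller with an inexact model can regularize its iterations, or it can learn the model error. We show that regularization is asymptotically unbeatable until the number of measurements is comparable to the number $p$ of outputs. We assume a Gaussian model error that is i.i.d. across outputs, a strongly convex and possibly constrained input cost, and a smooth convex output cost. The error is linear in the input or belongs to a specified nonlinear class. With steady-state measurements and a constant disturbance, a regularized controller reaches in $O(\log p)$ steps a cost that no controller with $T$ measurements improves by more than $O((T+\log^2p)/p)$, in expectation and relative to the cost of zero input. For linear-quadratic problems, the optimal regularizer solves a scalar equation that does not involve the disturbance. The resulting gradient controller is stable and near-optimal with high probability, under stable plant dynamics and slowly varying disturbances. For isotropic linear-quadratic problems, we also give a lower bound on the cost when $T$ is proportional to $p$. It is asymptotically exact if the nominal sensitivity has a kernel of dimension at least $T$.

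## I. Introduction

Feedback optimization steers a stable plant to an efficient steady state by running an optimization algorithm on measured outputs [1]. Its appeal for large systems, such as power grids, is that it needs little model information. It does need the input-output sensitivity, and errors in this matrix can degrade or destabilize the loop.

One response is to learn. Adaptive controllers estimate the sensitivity online [2], model-free controllers probe the plant [3], [4], and gray-box controllers combine probing with an inexact model [5]. The other response is to keep the model and make the loop robust. Colombino et al. [6] certify convergence for a fixed inexact sensitivity. Chan et al. [7] motivate ridge and lasso controllers through a min-max problem and bound their tracking error in terms of the mismatch. They argue that regularization suits high-dimensional systems, where estimation is expensive.

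These works leave open how much a regularized controller loses against the best controller that learns, and which regularizer minimizes this loss. The weights in [7] depend on the unknown optimizer and are tuned by hand in the experiments.

In this paper, we answer both questions for Gaussian model errors that are i.i.d. across the $p$ outputs. Our main contributions are the following.

- For strongly convex input costs, smooth convex output costs, and steady-state measurements, we prove that penalizing the variance of the model error is asymptotically optimal among **all** controllers with $o(p)$ measurements. The result allows input constraints and a class of nonlinear errors for which the true problem can be nonconvex.
- For linear-quadratic problems, we give a scalar equation for the optimal weight. With this weight, the ridge controller of [7] is stable and near-optimal with high probability on a dynamic plant, for step sizes independent of the dimension. A preconditioner is added if the error is anisotropic.
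- For isotropic linear-quadratic problems, we bound what $T=\tau p$ measurements can achieve. We match this bound when the nominal sensitivity has at least $T$ null directions.

The closest limits on adaptive algorithms come from other fields. Matrix-vector lower bounds [8], [9] construct hard instances. In particular, [9] shows that a linear system can require linearly many products if the transpose is unavailable. We instead identify the optimal cost, and a controller attaining it, for every nominal model. Approximate message passing is optimal among first-order estimation methods with a fixed number of iterations [10], [11]. Our problem has an arbitrary nominal matrix and no access to the transpose, and our bounds hold for growing budgets. We borrow Gaussian conditioning and the Onsager term from this literature [12], [13]. Exact learning curves in the proportional regime are also known for Gaussian bandits [14].

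Section II formulates the problem. Section III derives the regularizer and the controllers, and Section IV states their guarantees. Section V evaluates an example, and Section VI concludes.

## II. Background and Problem Formulation

### A. Preliminaries

Let $p\ge2$. We call a matrix or vector with $p$ rows *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/p)$. The symbol $\gamma$ denotes a Gaussian vector, so $\mathbb E\|\gamma\|^2=1$. Consider the system

$$x_{k+1}=Ax_k+Bu_k+B_\Delta\Gamma\psi(u_k)+d_{x,k},\qquad y_k=Cx_k+d_{y,k},\tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and $A$ is Schur stable. The matrix $\Gamma\in\mathbb R^{p\times q}$ is Gaussian, constant in time, and unknown. The map $\psi:\mathbb R^m\to\mathbb R^q$ is known, and all other data are deterministic. We assume $C(I-A)^{-1}B_\Delta=I$. The steady-state output is then

$$y_{\rm ss}(u,d)=\hat Hu+\Gamma\psi(u)+d,\tag{2}$$

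with nominal sensitivity $\hat H=C(I-A)^{-1}B$ and $d=C(I-A)^{-1}d_x+d_y$. References can be absorbed into $d$. The objective is

$$\Phi(u)=f(u)+g(y_{\rm ss}(u,d)),\qquad \Phi_0\triangleq\Phi(0).\tag{3}$$

**Assumption 1.** The function $f:\mathbb R^m\to[0,\infty]$ is closed and $\alpha$-strongly convex, and $0\in\mathcal U\triangleq\operatorname{dom}f$. The function $g:\mathbb R^p\to[0,\infty)$ is convex with an $L$-Lipschitz gradient.

**Assumption 2.** The map $\psi$ is continuous, $\sigma$-Lipschitz on $\mathcal U$, and satisfies $\psi(0)=0$. For each $u\in\mathcal U$, the function $v\mapsto\langle\psi(u),\psi(v)\rangle$ is convex on $\mathcal U$.

The main example is $\psi(u)=Du$, for which the true sensitivity is $\hat H+\Gamma D$. The posterior in least-squares identification has this form when the prior and the output noise are i.i.d. Gaussian. The choices $D=\sigma I$ and diagonal $D$ are the Gaussian counterparts of the two uncertainty sets in [7]. On a bounded $\mathcal U$, Assumption 2 also covers $\psi(u)=(D_1u,\;D_2u\otimes D_2u)$, which adds unmodeled quadratic terms.

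We call the problem *linear-quadratic* (LQ) if $\psi(u)=Du$, $f(u)=\frac12u^\top Ru$, and $g(y)=\frac12y^\top Qy$, with $\|D\|\le\sigma$, $R\succeq\alpha I$, and $0\preceq Q\preceq LI$. Throughout, $\alpha,L,\sigma>0$ and

$$\chi\triangleq L\sigma^2/\alpha,\qquad \kappa\triangleq\sqrt{\chi/(1+\chi)}<1 .$$

We do not assume that $\chi$ is small.

### B. Example: Too Little and Too Much Caution

Take the LQ problem with $m=2p$, $\hat H=[I\;\,0]$, $R=\alpha I$, $Q=I$, and $D=\sigma I$, and use steady-state measurements.

The unregularized controller is $u_{k+1}=u_k-\eta(\alpha u_k+\hat H^\top y_k)$. Its iteration matrix is block triangular with a block $I-\eta((1+\alpha)I+\sigma\Gamma_1)$, where $\Gamma_1$ is square and Gaussian. If $\sigma>1+\alpha$, the circular law [15] shows that the loop is unstable for all $\eta>0$, with probability tending to one.

In contrast, a Frobenius ball containing the typical error has radius $\varrho\approx\sigma\sqrt m$. The worst-case output norm over this ball is $\|\hat Hu+d\|+\varrho\|u\|$. Once $\varrho\ge1$, the min-max input is therefore $u=0$.

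### C. Problem Formulation

A *$T$-measurement controller* selects inputs $v_1,\dots,v_T\in\mathcal U$. Each $v_t$ is an arbitrary measurable function of an independent random seed and of $\Gamma\psi(v_1),\dots,\Gamma\psi(v_{t-1})$. The controller knows all deterministic data, including the disturbances.

Such a controller can reproduce the transient or steady-state outputs generated by its past inputs. The class thus contains every adaptive, zeroth-order, or Bayesian scheme run for $T$ steps, with no limit on memory or computation. We credit a controller with the best input it tries and seek

$$\mathcal V_T\triangleq\inf\ \mathbb E\min_{t\le T}\Phi(v_t),\tag{4}$$

where the infimum is over all $T$-measurement controllers.

## III. Regularized Feedback Optimization

### A. Tractable Reformulation

For a weight $\rho\ge0$ and an output offset $w$, consider the nominal problem

$$M_\rho(w)\triangleq\min_u\ f(u)+g(\hat Hu+w)+\tfrac\rho2\|\psi(u)\|^2.\tag{5}$$

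The regularizer is proportional to the error variance, since $\mathbb E\|\Gamma\psi(u)\|^2=\|\psi(u)\|^2$. Let $\phi_\rho(w)$ be the minimizer and let $\mu_\rho(w)\triangleq\nabla g(\hat H\phi_\rho(w)+w)$. Lemma 1 in the Appendix collects their properties.

We will approximate (4) by the convex program

$$J^*\triangleq\min_{U,s}\ \mathbb E\big[f(U)+g(\hat HU+d+s\gamma)\big]\quad\text{s.t.}\quad\|\psi(U)\|_{L^2}\le s,\tag{6}$$

where $U$ is a square-integrable, $\mathcal U$-valued function of $\gamma$. It resembles the auxiliary problem of the Gaussian min-max theorem [16], with one of the two Gaussian vectors deleted. It reduces to two scalar equations on the nominal model.

**Theorem 1.** *Under Assumptions 1 and 2, the equations*

$$s^2=\mathbb E\|\psi(\phi_\rho(d+s\gamma))\|^2,\qquad \rho s=\mathbb E\langle\gamma,\mu_\rho(d+s\gamma)\rangle\tag{7}$$

*have a solution $(\rho^*,s^*)\in[0,L]\times[0,\infty)$. For any such solution, $(\phi_{\rho^*}(d+s^*\gamma),s^*)$ solves (6), and $s^*\le\bar s\triangleq\sigma\sqrt{2\Phi_0/\alpha}$.*

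*In the LQ case, let*

$$W_\rho\triangleq Q-Q\hat H(R+\rho D^\top D+\hat H^\top Q\hat H)^{-1}\hat H^\top Q.\tag{8}$$

*Then $\rho^*$ can be taken to be the unique nonnegative root of*

$$\rho=\tfrac1p\operatorname{tr}W_\rho,\tag{9}$$

*and $J^*=\frac12d^\top W_{\rho^*}d$.*

*Proof.* Let $U=\phi_\rho(d+s\gamma)$, $a=\|\psi(U)\|_{L^2}$, and $b=\mathbb E\langle\gamma,\mu_\rho(d+s\gamma)\rangle$. By Lemma 1 and dominated convergence, $a$ and $b$ are continuous in $(\rho,s)$. Since $\mu_\rho$ is monotone and $L$-Lipschitz, $0\le b\le Ls$.

By Brouwer's theorem, the map

$$(\rho,s)\mapsto\big(\operatorname{proj}_{[0,L]}(\rho+b-\rho s),\ \min\{a,\bar s\}\big)$$

has a fixed point in $[0,L]\times[0,\bar s]$. At this point $s\le a$. Also $b=\rho s$, where the cases $\rho\in\{0,L\}$ use $0\le b\le Ls$.

Let $\mathcal J$ be the objective of (6) and let $(U',s')$ be feasible. Whenever $b=\rho s$, inequality (16), convexity of $g$, and the Cauchy–Schwarz inequality give

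$$\mathcal J(U',s')\ge\mathcal J(U,s)+\rho(a-s)(a+s-s')+\tfrac\alpha2\mathbb E\|U'-U\|^2 .$$

If $s\le a$, the choice $(U',s')=(0,0)$ yields $\frac\alpha2\mathbb E\|U\|^2\le\Phi_0$, so $a\le\bar s$. Hence $s=a$ at the fixed point, which proves (7). The same display gives optimality and the bound $s\le \bar s$ for every solution of (7).

In the LQ case, $M_\rho(w)=\frac12w^\top W_\rho w$. By (5), $W_\rho$ is concave and nondecreasing in $\rho$, satisfies $0\preceq W_\rho\preceq Q$, and $W_0\ne0$ unless $Q=0$. Hence (9) has exactly one nonnegative root, and it is at most $L$. Since $\mu_\rho(w)=W_\rho w$, this root satisfies the second equation in (7) for all $s$.

Write $\phi_\rho(w)=-Kw$. The first equation reads $s^2=\|DKd\|^2+s^2\|DK\|_F^2/p$. It is solvable because (17) gives $(\alpha/\sigma^2+\rho)\|DK\|_F^2/p\le\rho$. Finally, $J^*=\mathbb EM_\rho(d+s\gamma)-\rho s^2/2=\frac12d^\top W_\rho d$. ∎

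**Remark 1.** In the LQ case, the best open-loop input uses the weight $\operatorname{tr}Q/p$. Equation (9) replaces $Q$ by the curvature that remains after feedback has acted. It has the form of a Riccati equation for multiplicative noise [17]. There the error is redrawn at every step and cannot be learned, whereas our $\Gamma$ is constant.

### B. Design of the Controllers

For general costs, we use steady-state measurements $y_k=y_{\rm ss}(u_k,d)$ with constant $d$. Apply $u_0=0$, which gives $y_0=d$, and solve (7). Then iterate

$$\gamma_k=\frac{y_k-\hat Hu_k-y_0}{\|\psi(u_k)\|},\qquad u_{k+1}=\phi_{\rho^*}(y_0+s^*\gamma_k).\tag{10}$$

If $\psi(u_k)=0$, as at $k=0$, draw $\gamma_k$ as an independent Gaussian vector instead.

Each step solves one convex problem on the fixed nominal model, and all inputs lie in $\mathcal U$. When $\|\psi(u_k)\|=s^*$, the step is $u_{k+1}=\phi_{\rho^*}(y_k-\hat Hu_k)$. This is the classical bias update [18] with a regularizer.

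For LQ problems, gradient steps suffice. With $\rho^*$ from (9) and $P=\alpha I+\rho^*D^\top D$, let

$$u_{k+1}=u_k-\eta P^{-1}\big(Ru_k+\hat H^\top Qy_k+\rho^*D^\top Du_k\big),\tag{11}$$

where $y_k$ is the real-time output of (1). This controller needs no knowledge of the disturbance. For $D=\sigma I$, it is the ridge controller of [7] with weight $\sigma^2\rho^*$, up to a rescaling of $\eta$.

## IV. Performance Guarantee

Our main result compares (10) with an arbitrary competitor on the same realization of the plant.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $u_k$ be generated by (10), with $1\le k\le p/\log p$. There is a constant $c$, depending only on $\chi$, such that*

$$\mathbb E|\Phi(u_k)-J^*|\le c\,\Phi_0\Big(\kappa^k+\sqrt{k\log p/p}\Big).\tag{12}$$

*Moreover, every $T$-measurement controller, even one that is also given the data collected by (10) up to step $k$, satisfies*

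$$\mathbb E\max_{t\le T}\Big[\Phi(u_k)-\Phi(v_t)+\tfrac\alpha4\|v_t-u_k\|^2\Big]_+\le c\,\Phi_0\Big(\kappa^{2k}+\frac{k\log p+T}{p}\Big).\tag{13}$$

*Proof.* See Appendix B. ∎

Take $k=\lceil\log p/\log(1/\kappa)\rceil$. For large $p$ and $T\ge k$, the theorem gives

$$|\mathcal V_T-J^*|=O\big(\Phi_0(\log p/\sqrt p+T/p)\big).$$

The constants do not depend on $\hat H$, $m$, or $q$. The distance term in (13) shows that the optimal input is essentially unique. Any adaptive controller that does as well as (10) with $o(p)$ measurements ends up near the regularized input.

The mechanism is easiest to see when $\psi(u)=Du$. The nominal gradient misses the term $D^\top\Gamma^\top\nabla g(y)$. On the directions that the loop has already explored, the proof shows that $\Gamma^\top\nabla g(y)\approx\rho^*Du$. The regularizer thus supplies the part of the missing gradient that the data determine. The rest is independent noise, of which each new measurement reveals one coordinate.

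The next result includes plant dynamics and changing disturbances. Let $\Phi_k$ be the objective (3) with the disturbance $d_k$ at time $k$.

**Theorem 3.** *Consider the LQ case. Suppose that, for some $\nu>1$, $\|A^j\|\le\nu(1-1/\nu)^j$ for all $j\ge0$, and that $1/\alpha$ and the norms of $R,Q,D,B,B_\Delta,C$ are at most $\nu$. There are $\eta^*,c_1,c_2>0$, depending only on $\nu$, such that for each $\eta\in(0,\eta^*]$ the interconnection of (1) and (11) has the following properties.*

*(a) With probability at least $1-c_2(m+n)e^{-c_1\eta p}$, the closed-loop matrix $\mathcal A$ satisfies $\|\mathcal A^j\|\le c_2\sqrt{m+n}\,e^{-c_1\eta j}$ for all $j\ge0$.*

*(b) Let $\|d_{x,j+1}-d_{x,j}\|+\|d_{y,j+1}-d_{y,j}\|\le\delta$ for all $j$, and set $\Lambda=\|x_0\|+\|u_0\|+\|d_{x,0}\|+\|d_{y,0}\|$. Fix $k,T\ge1$ with $k+T\le c_1p$, and a $T$-measurement controller. With probability at least $1-5e^{-(k+T)}$,*

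$$\Phi_k(u_k)-\min_{t\le T}\Phi_k(v_t)\le c_2\Big(e^{-c_1\eta k}\Lambda^2+\frac{\delta^2}{\eta^2}+\frac{k+T}{p}\|d_k\|^2\Big).\tag{14}$$

*The same bound holds for $\|y_k-y_{\rm ss}(u_k,d_k)\|^2$.*

*Proof.* See Appendix C. ∎

Like the tracking bound in [7], (14) contains a transient term and a drift term. The bound in [7] also has a persistent term proportional to the mismatch. Here the third term vanishes as $(k+T)/p\to0$, and the benchmark is any $T$-measurement controller.

Finally, we turn to budgets proportional to $p$. For $\tau\ge0$, define

$$\bar W_\tau(\rho)\triangleq\Big(I+\frac{\hat H\hat H^\top+\sigma^2\tau I}{\alpha+\sigma^2\rho}\Big)^{-1},\qquad J(\tau)\triangleq\tfrac12d^\top\bar W_\tau(\rho_\tau)d,\tag{15}$$

where $\rho_\tau\in[0,1]$ is the root of $\rho=\operatorname{tr}\bar W_\tau(\rho)/p$. This is (9) for the isotropic problem with nominal sensitivity $[\hat H\;\;\sigma\sqrt\tau I]$, so the root is unique.

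**Theorem 4.** *Consider the LQ case with $R=\alpha I$, $Q=I$, and $D=\sigma I$, and let $T\le\bar\tau p$. There are $c$ and $p_0$, depending only on $\chi$ and $\bar\tau$, such that the following hold for $p\ge p_0$.*

*(a) For every $\hat H$, $\ \mathcal V_T\ge J(T/p)-c\|d\|^2\sqrt{\log p/p}$.*

*(b) If $c\log p\le T\le\dim\ker\hat H$, then $\mathcal V_T\le J(T/p)+c\|d\|^2\log p/\sqrt p$. This is attained by probing $T-O(\log p)$ fixed directions in $\ker\hat H$ and then running (10) on the updated model.*

*Proof.* See Appendix D. ∎

Thus $T$ measurements are worth at most as much as adding $\sigma^2T/p$ to each eigenvalue of $\hat H\hat H^\top$.

## V. Numerical Illustration

We return to Section II-B with $\|d\|=1$. Theorem 4 is asymptotically exact for $0<\tau\le1$, and $2J(\tau)$ is the positive root of

$$\sigma^2\rho^2+\big(1+\alpha-\sigma^2(1-\tau)\big)\rho-\alpha=0 .$$

The best open-loop input has expected cost $\frac12(\alpha+\sigma^2)/(1+\alpha+\sigma^2)$. The table lists costs relative to $\Phi_0$ for $\alpha=0.01$ and $p\to\infty$. The entries are evaluations of these formulas, not simulations.

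| $\sigma$ | Min-max input | Best open loop | Regularized feedback | Optimum, $T=p/2$ | Optimum, $T=p$ |
|---|---|---|---|---|---|
| 0.5 | 1 | 0.206 | 0.013 | 0.011 | 0.010 |
| 1 | 1 | 0.502 | 0.095 | 0.019 | 0.010 |
| 2 | 1 | 0.800 | 0.751 | 0.257 | 0.010 |

In this example $J(\tau)<J(0)=J^*$ for every $\tau>0$. Hence the range $T=o(p)$ in which regularization is optimal cannot be enlarged in general.

As $\alpha\to0$, $2J(\tau)\to[1-\tau-\sigma^{-2}]_+$. With cheap inputs and $\sigma\le1$, regularization therefore rejects the disturbance almost completely. For $\sigma>1$, every controller needs about $(1-\sigma^{-2})p$ measurements to do so.

## VI. Conclusion

For Gaussian model errors that are i.i.d. across outputs, and under Assumptions 1 and 2, a suitably regularized controller is asymptotically optimal among all controllers with $o(p)$ measurements. For isotropic LQ problems with enough null directions, we also determined the optimal cost at linear budgets.

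The structure of the error matters. If it is known to be symmetric, for instance, one extra measurement reveals the missing gradient. Open problems include other covariance structures, transient measurements for general costs, and the exact learning curve when $T>\dim\ker\hat H$.

## Appendix

### A. Supporting Lemmas

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $\rho\ge0$. Problem (5) has a unique minimizer. For $u=\phi_\rho(w)$, $\mu=\mu_\rho(w)$, and all $v\in\mathcal U$,*

$$f(v)\ge f(u)-\langle\mu,\hat H(v-u)\rangle-\rho\langle\psi(u),\psi(v)-\psi(u)\rangle+\tfrac\alpha2\|v-u\|^2.\tag{16}$$

*If $u',\mu'$ correspond to $w'$, then*

$$\alpha\|u-u'\|^2+\rho\|\psi(u)-\psi(u')\|^2+\tfrac1L\|\mu-\mu'\|^2\le\langle\mu-\mu',w-w'\rangle.\tag{17}$$

*The maps $\phi_\rho$ and $\mu_\rho$ are Lipschitz in $w$, with constants $\sqrt{L/\alpha}$ and $L$, and jointly continuous in $(\rho,w)$. Moreover, $\nabla M_\rho=\mu_\rho$ and $\|\mu_\rho(d)\|^2\le2L\Phi_0$.*

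*Proof.* On $\mathcal U$, the function $\|\psi(v)\|^2=\sup_{u\in\mathcal U}\{2\langle\psi(u),\psi(v)\rangle-\|\psi(u)\|^2\}$ is convex. The objective of (5) is therefore closed and strongly convex.

For $u_t=u+t(v-u)$, Assumption 2 gives

$$\tfrac12\|\psi(u_t)\|^2-\tfrac12\|\psi(u)\|^2\le t\langle\psi(u),\psi(v)-\psi(u)\rangle+O(t^2).$$

Compare the objective at $u_t$ and at $u$, use strong convexity of $f$, divide by $t$, and let $t\downarrow0$. This proves (16).

Adding (16) for the pairs $(u,u')$ and $(u',u)$ bounds the first two terms of (17) by $-\langle\mu-\mu',\hat H(u-u')\rangle$. Cocoercivity of $\nabla g$ bounds the third by $\langle\mu-\mu',\hat H(u-u')+w-w'\rangle$. This proves (17) and the Lipschitz bounds. The same addition for one $w$ and two weights gives $\alpha\|u-u'\|\le\sigma|\rho-\rho'|\|\psi(u)\|$, and hence continuity.

The convex function $M_\rho$ satisfies $M_\rho(w')\le M_\rho(w)+\langle\mu,w'-w\rangle+\frac L2\|w'-w\|^2$, so its gradient is $\mu_\rho$. Finally, $\|\nabla g\|^2\le2Lg$ and $M_\rho(d)\le\Phi_0$. ∎

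The next lemma is the standard conditioning argument [8], [12]. We can always make $q$ as large as needed, by appending zero coordinates to $\psi$ and independent columns to $\Gamma$.

**Lemma 2.** *Let $z_1,\dots,z_N\in\mathbb R^q$, with $N\le q$, where each $z_j$ is a measurable function of an independent seed and of $\Gamma z_1,\dots,\Gamma z_{j-1}$. There are orthonormal $e_1,\dots,e_N$ with $z_j\in\operatorname{span}(e_1,\dots,e_j)$ and the following property. If $\mathcal F_j$ is generated by the seed and $\Gamma e_1,\dots,\Gamma e_j$, then $e_j$ is $\mathcal F_{j-1}$-measurable, and $\Gamma e_j$ is Gaussian and independent of $\mathcal F_{j-1}$.*

*Proof.* Apply Gram–Schmidt, and choose a new orthogonal direction by a fixed rule whenever $z_j$ lies in the previous span. Inductively, given $\mathcal F_{j-1}$, the restriction of $\Gamma$ to $\operatorname{span}(e_1,\dots,e_{j-1})^\perp$ is Gaussian. By rotation invariance, $\Gamma e_j$ and the restriction to the remaining directions are conditionally independent and Gaussian. ∎

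We use three standard facts about a Gaussian $G\in\mathbb R^{p\times N}$. Here $r\ge2$ and $c$ is an absolute constant.

- **(G1)** If $F$ is locally Lipschitz, then $\|F(G)-\mathbb EF(G)\|_{L^r}\le c\sqrt{r/p}\,\big\|\,\|\nabla F(G)\|_F\big\|_{L^r}$ [19].
- **(G2)** $\big\|\,\|G\|\,\big\|_{L^r}\le c(1+\sqrt{(N+r)/p})$ [20].
- **(G3)** If $0\preceq Z\preceq I$, then $|\gamma^\top Z\gamma-\operatorname{tr}Z/p|\le2\sqrt{t/p}+2t/p$ with probability at least $1-2e^{-t}$ [21].

If $\Phi_0=0$, then $s^*=0$ and $u_k=0$, and Theorem 2 is immediate. Otherwise we rescale $u$, $y$, and the cost so that $L=\sigma=\Phi_0=1$ and $\alpha=1/\chi$. We use this scaling in Lemma 3 and Appendix B, where $\lesssim$ hides constants depending only on $\chi$. We write $(\rho,s)$ for $(\rho^*,s^*)$ and drop the subscript $\rho$. Note that $\rho\le1$ and $s\lesssim1$.

**Lemma 3.** *Let $G\in\mathbb R^{p\times N}$ be Gaussian, with $N\log p\le2p$. Let $\varepsilon$ be the supremum, over unit vectors $a\in\mathbb R^N$, of the three quantities*

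$$\big|\|\psi(\phi(d+sGa))\|-s\big|,\quad\|G^\top\mu(d+sGa)-\rho sa\|,\quad\big|M(d+sGa)-J^*-\tfrac12\rho s^2\big|.$$

*Then $\|\varepsilon\|_{L^4}\lesssim\sqrt{N\log p/p}$.*

*Proof.* For unit vectors $a,b$, set

$$F_1=\|\psi(\phi(d+sGa))\|,\quad F_2=\langle Gb,\mu(d+sGa)\rangle,\quad F_3=M(d+sGa).$$

By Lemma 1, each $F_i$ has gradient in $G$ of norm $\lesssim1+\|G\|$. Its Lipschitz constant in $(a,b)$ is $\lesssim(1+\|G\|)^2$.

Take a $1/p$-net of each unit sphere, giving at most $(3p)^{2N}$ pairs, and let $r=4N\log(3p)\lesssim p$. By (G1) and (G2), $\|F_i-\mathbb EF_i\|_{L^r}\lesssim\sqrt{r/p}$ for each pair. Taking the maximum over the net costs a factor of at most $(3p)^{2N/r}=\sqrt e$ in $L^r$. Passing to all pairs costs $\lesssim1/p$ in $L^4$.

It remains to compute the means. By (7), $\mathbb EF_1^2=s^2$, so $|\mathbb EF_1-s|\le\sqrt{\operatorname{Var}F_1}\lesssim p^{-1/2}$. The vector $Gb-\langle a,b\rangle Ga$ is centered and independent of $Ga$, so (7) gives $\mathbb EF_2=\rho s\langle a,b\rangle$. Theorem 1 gives $\mathbb EF_3=J^*+\rho s^2/2$. Taking the supremum over $b$ completes the proof. ∎

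### B. Proof of Theorem 2

The estimate $G^\top\mu\approx\rho sa$ is used twice: first for convergence and then for optimality.

*Step 1: the explored subspace.* Let $z_j=\psi(u_j)/\|\psi(u_j)\|$. If $\psi(u_j)=0$, let $z_j$ be an unused appended coordinate vector, which realizes the independent draw in (10). In both cases $\gamma_j=\Gamma z_j$ and $\psi(u_j)=\|\psi(u_j)\|z_j$.

Apply Lemma 2 to $z_0,\dots,z_k,\psi(v_1),\dots,\psi(v_T)$. Put $N=k+1$, $E=[e_1\cdots e_N]$, and $G=\Gamma E$. Then $G$ is Gaussian and $\gamma_j=Ga_j$ for the unit vectors $a_j=E^\top z_j$. These vectors depend on $G$, which is allowed because Lemma 3 is uniform.

*Step 2: convergence.* Let $\ell_j=s\|a_j-a_{j-1}\|$. For $1\le j<k$, apply (17) at $d+sGa_j$ and $d+sGa_{j-1}$. By Lemma 3,

$$(\alpha+\rho)\|\psi(u_{j+1})-\psi(u_j)\|^2\le\rho\ell_j^2+2\varepsilon\ell_j .$$

Since $\rho/(\alpha+\rho)\le\kappa^2$, we get $\|\psi(u_{j+1})-\psi(u_j)\|\le\kappa\ell_j+\chi\varepsilon/\kappa$. Also $\|\psi(u_j)-sz_j\|\le\varepsilon$ for $j\ge1$. Therefore

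$$\ell_{j+1}\le\kappa\ell_j+(2+\chi/\kappa)\varepsilon,\qquad \ell_1\le2s .$$

It follows that $b\triangleq\|\psi(u_k)\|a_k-sa_{k-1}$ satisfies

$$\|b\|\le\ell_k+\varepsilon\lesssim\kappa^k+\varepsilon.\tag{18}$$

*Step 3: the cost.* Let $\bar y=\hat Hu_k+d+s\gamma_{k-1}$ and $\bar\mu=\nabla g(\bar y)=\mu(d+sGa_{k-1})$. Then $y_k-\bar y=Gb$ and $\|\bar\mu\|\lesssim1+\|G\|$. By Lemma 3,

$$|f(u_k)+g(\bar y)-J^*|=\big|M(d+sGa_{k-1})-\tfrac\rho2\|\psi(u_k)\|^2-J^*\big|\lesssim\varepsilon+\varepsilon^2 .$$

Moreover, $|g(y_k)-g(\bar y)|\le\|\bar\mu\|\|Gb\|+\frac12\|Gb\|^2$. By (18), (G2), and Hölder's inequality, $\|Gb\|_{L^2}\lesssim\kappa^k+\sqrt{k\log p/p}\le2$. Taking expectations proves (12).

*Step 4: optimality.* Convexity and smoothness of $g$ at $\bar y$ give, for every $y$,

$$g(y)\ge g(y_k)+\langle\bar\mu,y-y_k\rangle-\tfrac12\|Gb\|^2 .$$

Set $y=y_{\rm ss}(v_t,d)$ and add (16) with $u=u_k$ and $v=v_t$. The terms containing $\hat H$ cancel, and we obtain

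$$\Phi(v_t)\ge\Phi(u_k)+\langle\Gamma^\top\bar\mu-\rho\psi(u_k),\,\psi(v_t)-\psi(u_k)\rangle+\tfrac\alpha2\|v_t-u_k\|^2-\tfrac12\|Gb\|^2 .$$

The vector $\psi(v_t)-\psi(u_k)$ lies in $\operatorname{span}(e_1,\dots,e_{N+T})$ and has norm at most $\|v_t-u_k\|$. Let $\zeta$ be the projection of $\Gamma^\top\bar\mu-\rho\psi(u_k)$ onto this span. By Young's inequality, for all $t\le T$,

$$\Phi(u_k)-\Phi(v_t)+\tfrac\alpha4\|v_t-u_k\|^2\le\chi\|\zeta\|^2+\tfrac12\|Gb\|^2 .$$

Now

$$\|\zeta\|^2=\|G^\top\bar\mu-\rho sa_{k-1}-\rho b\|^2+\sum_{j=N+1}^{N+T}\langle\Gamma e_j,\bar\mu\rangle^2 .$$

The first term is at most $(\varepsilon+\|b\|)^2$. Since $\bar\mu$ is $\mathcal F_N$-measurable, Lemma 2 shows that the sum has mean $T\,\mathbb E\|\bar\mu\|^2/p\lesssim T/p$. This proves (13). ∎

### C. Proof of Theorem 3

Over a horizon that is a small fraction of $p$, the plant acts like one that satisfies a small-gain condition. In this section, constants depend only on $\nu$, and we take $L=\sigma=\nu$.

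*Step 1: coordinates.* Write $\rho=\rho^*$ and $W=W_\rho$. Use $P^{1/2}u$ as the input variable and transform $R,D,B,\hat H$ accordingly, so that $P=I$ in (11). Let $S=R+\rho D^\top D+\hat H^\top Q\hat H$ and $K=S^{-1}\hat H^\top Q$. The definition of $P$ and (17) give

$$S\succeq I,\qquad\rho\|D\|^2\le\kappa^2,\qquad K^\top K\preceq W.\tag{19}$$

*Step 2: a compressed plant.* Apply Lemma 2 to $Du_0,\dots,Du_k,Dv_1,\dots,Dv_T$. Put $N=k+T+1$, $E=[e_1\cdots e_N]$, and $G=\Gamma E$. For $N\le p$, with probability at least $1-5e^{-N}$,

$$\|G\|\lesssim1,\quad\|G^\top WG-\rho I\|\lesssim\sqrt{N/p},\quad\|G^\top Wd_k\|\lesssim\|d_k\|\sqrt{N/p}.\tag{20}$$

The first two bounds follow from (9), from (G3) with $t=4N$, and from a $1/4$-net of size $9^N$. The third is a chi-square tail bound.

Replace $\Gamma$ by $\Gamma_c=GE^\top$. This changes neither the trajectory up to time $k$ nor the steady-state outputs at $u_k$ and $v_t$. If $N\le c_0p$ for a small constant $c_0$, then (19) and (20) show that $F=K\Gamma_cD$ satisfies

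$$\|F\|^2\le\|G^\top WG\|\,\|D\|^2\le(1+\kappa^2)/2<1 .$$

*Step 3: tracking.* Define

$$\bar u_j=-(I+F)^{-1}Kd_j,\quad\tilde u_j=u_j-\bar u_j,\quad\xi_j=x_j-(I-A)^{-1}(B_cu_j+d_{x,j}),$$

where $B_c=B+B_\Delta\Gamma_cD$. Then

$$u_{j+1}-u_j=-\eta S\big((I+F)\tilde u_j+KC\xi_j\big),$$

$$\xi_{j+1}=A\xi_j-(I-A)^{-1}\big(B_c(u_{j+1}-u_j)+d_{x,j+1}-d_{x,j}\big).$$

If $\eta\|S\|\le1$, expanding the square gives

$$\|z-\eta S(I+F)z\|_{S^{-1}}^2\le\|z\|_{S^{-1}}^2-\eta\big(\|z\|^2-\|Fz\|^2\big).$$

The norm $\|x\|_*=\sup_j(1-1/\nu)^{-j}\|A^jx\|$ lies between $\|x\|$ and $\nu\|x\|$, and $A$ contracts it by the factor $1-1/\nu$. Hence there are $c_3,c_4>0$ such that

$$\|\tilde u_{j+1}\|_{S^{-1}}\le(1-c_3\eta)\|\tilde u_j\|_{S^{-1}}+c_4(\eta\|\xi_j\|_*+\delta),$$

$$\|\xi_{j+1}\|_*\le(1-1/\nu+c_4\eta)\|\xi_j\|_*+c_4(\eta\|\tilde u_j\|_{S^{-1}}+\delta).$$

For small $\eta^*$, the sum $V_j=\|\tilde u_j\|_{S^{-1}}+\frac{c_3}{2c_4}\|\xi_j\|_*$ obeys $V_{j+1}\le(1-c_3\eta/2)V_j+O(\delta)$. Therefore

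$$\|\tilde u_j\|+\|\xi_j\|\lesssim e^{-c_3\eta j/2}\Lambda+\delta/\eta,\qquad j\le k.\tag{21}$$

*Step 4: proof of (b).* Let $\Phi^c$ be the objective of the compressed plant at time $k$. At $\bar u_k$, its output gradient is $\mu=W(d_k+\Gamma_cD\bar u_k)$. Hence $\nabla\Phi^c(\bar u_k)=D^\top(\Gamma_c^\top\mu-\rho D\bar u_k)$. Since $Du_k$ lies in the range of $E$,

$$\Gamma_c^\top\mu-\rho D\bar u_k=EG^\top Wd_k+E(G^\top WG-\rho I)E^\top D\bar u_k+\rho(I-EE^\top)D\tilde u_k .$$

By (20), $\|\nabla\Phi^c(u_k)\|\lesssim\|\tilde u_k\|+\|d_k\|\sqrt{N/p}$. Strong convexity gives

$$\Phi_k(u_k)-\Phi_k(v_t)=\Phi^c(u_k)-\Phi^c(v_t)\lesssim\|\nabla\Phi^c(u_k)\|^2 .$$

Together with (21) and $y_k-y_{\rm ss}(u_k,d_k)=C\xi_k$, this proves (b).

*Step 5: proof of (a).* Apply Steps 2 and 3 with zero disturbances, no competitor, and $k=\lfloor c_0p\rfloor-1$. Do so once for each of the $m+n$ coordinate vectors as the initial state. By a union bound, with probability at least $1-5(m+n)e^{-k}$,

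$$\|\mathcal A^j\|\le\|\mathcal A^j\|_F\le c_5\sqrt{m+n}\,e^{-c_3\eta j/2},\qquad j\le k,$$

for some $c_5\ge1$. We may assume $c_5\sqrt{m+n}\le e^{c_3\eta k/4}$, since otherwise (a) is vacuous for suitable $c_1,c_2$. Then $\|\mathcal A^k\|\le e^{-c_3\eta k/4}$. Submultiplicativity extends the estimate to all $j$, with $c_3/4$ in place of $c_3/2$. ∎

### D. Proof of Theorem 4

We follow a resolvent whose spectral parameter is shifted at each step to cancel its drift, as in the method of characteristics for random matrices [22]. Rescale so that $\sigma=\|d\|=1$. Constants depend only on $\chi$ and $\bar\tau$. Let $\tau=T/p$ and $\epsilon=\sqrt{\log p/p}$.

*Step 1: the scalar equation.* Let $w(\rho)=\operatorname{tr}\bar W_\tau(\rho)/p$. The ratio $w(\rho)/(\alpha+\rho)$ is nonincreasing for $\rho>-\alpha$. Hence $w(\rho)-\rho$ has the sign of $\rho_\tau-\rho$, and

$$|w(\rho)-\rho|\ge\tfrac\alpha{1+\alpha}|\rho-\rho_\tau|.\tag{22}$$

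For $\rho\ge-\alpha/2$, the matrix $\bar W_\tau(\rho)$ is Lipschitz in $(\rho,\tau)$, uniformly in $\hat H$. By (22), $\rho_\tau$ and $J(\tau)$ are then Lipschitz in $\tau$.

*Step 2: a potential.* Apply Lemma 2 to $v_1,\dots,v_T$, appending zero columns to $\hat H$ if needed. Put $h_t=\hat He_t$, $\gamma_t=\Gamma e_t$, and $b_t=h_t+\gamma_t$. Fix $\rho\in[-\alpha/2,2]$, and let $\beta=\alpha+\rho$ and $\theta=1/(\beta p)$. Define

$$X_t=(1+(T-t)\theta)I+\frac1\beta\Big(\hat H\hat H^\top-\sum_{j\le t}h_jh_j^\top\Big)+\frac1\alpha\sum_{j\le t}b_jb_j^\top .$$

The middle term is positive semidefinite, and $X_0^{-1}=\bar W_\tau(\rho)$. Minimizing $\Phi$ over $\operatorname{span}(e_1,\dots,e_T)$ gives

$$\min_t\Phi(v_t)\ge\tfrac12d^\top\Big(I+\tfrac1\alpha\sum_{j\le T}b_jb_j^\top\Big)^{-1}d\ge\tfrac12d^\top X_T^{-1}d.\tag{23}$$

*Step 3: one measurement.* Drop the index $t$ from $h_t,\gamma_t,b_t$ and let $Z=(X_{t-1}-\theta I)^{-1}$. Since $Z^{-1}\succeq I+hh^\top/\beta$, we have $Z\preceq I$ and $\|Zh\|^2\le\beta$. Also

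$$Z-\theta Z^2\preceq X_{t-1}^{-1}\preceq Z-\theta Z^2+\theta^2I.\tag{24}$$

Let $\gamma'$ be the projection of $\gamma$ orthogonal to $h$ in the inner product defined by $Z$. Set $\omega_t=\gamma'^\top Z\gamma'$, so that $h^\top Z\gamma'=0$ and $b^\top Z\gamma'=\omega_t$.

Note that $X_t=Z^{-1}-hh^\top/\beta+bb^\top/\alpha$. In the inequality $x^\top X_t^{-1}x\ge2x^\top z-z^\top X_tz$, take $z=Z(x-\lambda\gamma')$ with $\lambda=b^\top Zx/(\alpha+\omega_t)$. This gives

$$X_t^{-1}\succeq Z+\frac{Zhh^\top Z}{\beta}-\frac{Zbb^\top Z}{\alpha+\omega_t}.\tag{25}$$

If $h=0$, equality holds by the Sherman–Morrison formula. Define $Y_t=\theta Z^2-Z(bb^\top-hh^\top)Z/\beta$. By (24) and (25),

$$\omega_t\ge\rho\ \Longrightarrow\ X_t^{-1}\succeq X_{t-1}^{-1}+Y_t-\theta^2I,\tag{26}$$

$$\omega_t\le\rho\ \text{ and }\ h_t=0\ \Longrightarrow\ X_t^{-1}\preceq X_{t-1}^{-1}+Y_t.\tag{27}$$

*Step 4: concentration.* Both $Z$ and $h$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E[bb^\top-hh^\top\mid\mathcal F_{t-1}]=I/p$. Hence $Y_t$ is a martingale difference. The bounds on $Z$ and $Zh$ show that $\operatorname{tr}Y_t$ and $d^\top Y_td$ have conditional variance $\lesssim1/p$.

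Next, $\omega_t=\gamma^\top Z'\gamma$ for an $\mathcal F_{t-1}$-measurable matrix $Z'$ with $0\preceq Z'\preceq Z$ and $\operatorname{rank}(Z-Z')\le1$. Kolmogorov's inequality, (G3), and (24) therefore give an event $\mathcal E$ of probability $1-O(1/p)$ on which, for all $t\le T$,

$$\Big|\sum_{j\le t}\operatorname{tr}Y_j\Big|\le\sqrt p,\qquad\big|\omega_t-\operatorname{tr}X_{t-1}^{-1}/p\big|\le c_6\epsilon .$$

The constants are uniform in $\rho\in[-\alpha/2,2]$. The sum $\sum_td^\top Y_td$ has mean zero and bounded variance, so

$$\Big|\mathbb E\,\mathbf 1_{\mathcal E}\sum_td^\top Y_td\Big|\lesssim p^{-1/2}.\tag{28}$$

*Step 5: proof of (a).* Choose $\rho=\rho_\tau-c_7\epsilon$. Take $c_7$ large, and then $p_0$ large enough that $\rho\ge-\alpha/2$. By (22),

$$w(\rho)\ge\rho+c_6\epsilon+p^{-1/2}+T\theta^2 .$$

On $\mathcal E$, suppose that $\omega_j\ge\rho$ for all $j<t$. Summing (26) gives $\operatorname{tr}X_{t-1}^{-1}/p\ge\rho+c_6\epsilon$, and hence $\omega_t\ge\rho$. By induction, (26) applies at every step. With (28),

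$$\mathbb E\,d^\top X_T^{-1}d\ge\mathbb E\,\mathbf 1_{\mathcal E}\,d^\top X_T^{-1}d\ge d^\top\bar W_\tau(\rho)d-O(p^{-1/2})\ge2J(\tau)-O(\epsilon).$$

Now (23) proves (a).

*Step 6: proof of (b).* Let the $e_t$ be fixed orthonormal vectors in $\ker\hat H$, so that $h_t=0$. Choose $\rho=\rho_\tau+c_7\epsilon$. The same induction, now with (27), shows that on $\mathcal E$

$$X_T^{-1}\preceq\bar W_\tau(\rho)+\sum_tY_t,\qquad\operatorname{tr}X_T^{-1}/p\le\rho .$$

Let $\Pi$ be the projection onto the probed directions. Conditionally on the probes, the problem is LQ with nominal sensitivity $\hat H+\Gamma\Pi$ and $D=I-\Pi$. Its matrix (8) at the weight $\rho$ equals $X_T^{-1}$.

On $\mathcal E$, the root of (9) for this problem is therefore at most $\rho$. By Theorem 1 and monotonicity of $W_\rho$, its value $J'$ is at most $\frac12d^\top X_T^{-1}d$. Outside $\mathcal E$, $J'\le\frac12$. Hence (28) gives $\mathbb EJ'\le J(\tau)+O(\epsilon)$.

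By (12), $k=\lceil\log p/\log(1/\kappa)\rceil$ steps of (10) reach expected cost $\mathbb EJ'+O(\log p/\sqrt p)$. To respect the budget, run this argument with $T-k$ probes. Since $J$ is Lipschitz, this changes the bound by $O(k/p)$. ∎
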